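# One Mental System for All Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent with finitely many states of mind observes the likelihood ratios of i.i.d. signals and acts at a geometric date with mean at most $N$. His updating rule must be the same in every problem. How many states does he need to come within a small fixed tolerance of the best $m$-state rule designed for the problem at hand? With two theories, random transitions and a final decision adapted to the problem, order $m^2\log N$ states suffice. This order is necessary when $N$ is large and at least $m^7$. The rule discards the content of weak signals but keeps a rough count of them, and it extends to any fixed number of theories with $O(\log m+\log\log N)$ bits of memory. If the final decision cannot depend on the signal distribution, two theories already require order $\sqrt N$ states, enough to approximate Bayesian updating. If transitions are deterministic and $m$ exceeds a constant, they require order $N$.

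> Men mark when they hit, and never mark when they miss.
> Francis Bacon

## 1 Introduction

The theory of learning with bounded memory usually supplies the agent with a machine built for the occasion. In Hellman and Cover (1970) and Wilson (2014), the agent has few memory states, but his transitions are tuned to the exact distribution of his signals. A person, however, brings the same mind to many questions.

Compte and Postlewaite (2012) make this observation the basis of a theory of superstition. Their example is a man who believes in extrasensory perception because his mother telephoned just after he thought of her. He registers the rare coincidence and overlooks the many uneventful days. They argue that a mental system shared across problems gains from ignoring weak evidence, and that such beliefs are the cost. Their analysis concerns small modifications of given systems. It leaves open how well a shared system can do, and whether a better design would avoid the cost.

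We answer these questions by counting states. Call a system *universal* if, in every problem with at most $N$ expected signals, it comes within $\varepsilon$ of the best $m$-state system tailored to that problem. For two theories, fixed $\varepsilon<1/2$ and large $N$, the smallest universal system has the following size.

| Transitions | Final decision | Number of states | Range |
|---|---|---|---|
| random | adapted to the problem | $\Theta(m^2\log N)$ | $2\le m\le N^{1/7}$ |
| random | independent of the signal distribution | $\Theta(\sqrt N)$ | $m\ge2$ |
| deterministic | either | $\Theta(N)$ | $m\ge m_0(\varepsilon)$ |

The first line is the main result. One system can replace all tailored systems, using twice as many bits plus $\log_2\log N+O(1)$. It ignores what weak signals say, as Compte and Postlewaite propose, but it remembers roughly how many there were.

The second line identifies when superstition is unavoidable. Any system with fewer than a small multiple of $\sqrt N$ states responds almost identically to a real effect in one problem and to a spurious effect in another, although two tailored states would solve either problem. If each state carries a fixed belief, detecting the first effect means believing in the second.

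The closest work is Compte (2023), who distinguishes sophisticated from less sophisticated readings of a mental state and studies censoring on a ladder of states. Our lower bounds cover all transition rules. Leung (2026) constructs rules that do not depend on priors or payoffs, but do depend on the signal distributions. Managoli and Prabhakaran (2026) find the long-run minimax error exponent for two given convex sets of distributions. We instead compare one system with each problem's own optimum, at finite horizons.

Two earlier ideas are essential to the proofs. The rough count is the counter of Morris (1978). Tree formulas were used to bound finite-memory inference by Leighton and Rivest (1986), whose $1/M$ rate for the squared error of an $M$-state estimator anticipates our factor $m^2$.

Section 2 gives the model. Section 3 constructs a universal system and bounds its size from below. Section 4 turns to biased beliefs, and Section 5 discusses the scope of the results.

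## 2 The model

**Decision problem.** There are $k\ge2$ theories, $\theta\in\Theta=\{1,\dots,k\}$, with prior $\pi$. The agent chooses one of finitely many actions and receives $u(a,\theta)\in[0,1]$. In a *matching problem*, $k=2$, the prior is uniform, and he receives 1 for naming the true theory and 0 otherwise.

**The signals received.** Given $\theta$, signals are i.i.d. with a positive density $f(\cdot\mid\theta)$ with respect to a common measure, which may have atoms. The number $\tau$ of signals is independent of $\theta$ and of the signals, with
$$\Pr(\tau=t)=(1-\lambda)\lambda^{t-1},\qquad t\ge1 .$$
Its mean is $n=1/(1-\lambda)$. A *problem* consists of $f$, $\lambda$, $\pi$ and $u$.

**Perceptions.** The agent perceives a signal through its log-likelihood ratios $x_{ij}=\log[f(\cdot\mid i)/f(\cdot\mid j)]$. We identify the signal with the array $x$ and write $P_\theta$ for its law, so that $dP_i=e^{x_{ij}}dP_j$. When $k=2$, $x$ means the number $x_{12}$.

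**Limited information processing.** A *mental system* has a finite set of states $S$, an initial state, and transition probabilities $T(s'\mid s,x)$. It is *deterministic*, as in Compte and Postlewaite (2012), if these probabilities are 0 or 1. Let $\phi_\theta$ be the law of the state after $\tau$ signals. With an optimal action in each state, welfare is
$$W(S,T)=\sum_s\max_a\sum_\theta\pi_\theta\,\phi_\theta(s)\,u(a,\theta).$$
In a matching problem this equals $(1+\|\phi_1-\phi_2\|)/2$, where $\|\cdot\|$ is total variation distance.

**The benchmark.** For a given problem, $W_m$ is the supremum of $W(S,T)$ over systems with at most $m$ states. Since $x$ is a sufficient statistic and transitions may be random, access to the raw signal would not raise $W_m$. A system is *$(m,N,\varepsilon)$-universal* if
$$W(S,T)\ge W_m-\varepsilon\quad\text{in every problem with } n\le N .$$
Throughout, $m\ge2$ and $N\ge3$.

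## 3 Comparing universal and tailored systems

### 3.1 Counting what one ignores

Let $k=2$. Call a signal *weak* if $|x|\le\delta$ and *strong* otherwise, where $\delta$ is a small multiple of $1/m$. An $m$-state system can make little use of the differences among weak signals (Lemma 1). But the fact that a signal is weak is itself evidence, with log-likelihood ratio
$$\omega=\log\frac{P_1(\text{weak})}{P_2(\text{weak})}\in[-\delta,\delta].$$
We set $\omega=0$ if weak signals never occur. The agent would like to know
$$\Lambda=(\text{sum of the strong signals})+\omega\cdot(\text{number of weak signals}).$$

The transitions cannot use $\omega$, which varies with the problem. The two terms may also be large and nearly cancel, so separate rough estimates of them can be useless. Our system arranges for both terms to carry the *same* proportional error.

The system, which we call a *ledger*, holds a count $L$ and a tally $Y\in h\mathbb Z$, both initially zero. Its parameters are a small $\alpha$, a large $K$, and $h=\alpha\delta$. Write $[y]$ for the random rounding of $y$ to an adjacent multiple of $h$, with mean $y$.

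1. After a weak signal, the count becomes $L'=L+(1+\alpha L)$ with probability $1/(1+\alpha L)$, and $L'=L$ otherwise. The tally becomes $[\,Y L'/(L+1)\,]$.
2. After a strong signal $x$, the ledger *closes* with probability $\rho(x)=\min\{1,|x|^2/K^2\}$. It then keeps $L$ and $Y$ forever, together with a coarse record $\hat x$ of $x$. Otherwise the tally becomes $[Y+x]$.
3. If $|Y|>1/h$ or $L>N/\alpha$, the ledger enters an absorbing error state.

At the decision date the agent reads the ledger as $Z=Y+\omega L$. Apart from rounding, a weak signal changes $Z$ to $(Z+\omega)L'/(L+1)$, whatever the value of $\omega$. The counting error thus multiplies the net evidence, after cancellation.

**Proposition 1:** *Let $k=2$. For every $\varepsilon>0$ there is $C$ such that, for all $m$ and $N$, some ledger with at most $Cm^2\log N$ states is $(m,N,\varepsilon)$-universal. The guarantee is attained by a decision rule that depends on the signal distribution only through $\omega$.*

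Proof: See the Appendix.

### 3.2 The number of states required

No other design improves on this order, even if it is judged only by its average performance across problems.

**Proposition 2:** *Let $k=2$ and $0<\varepsilon<1/2$. There are $c>0$ and $N_0$ such that the following holds for $N\ge\max\{m^7,N_0\}$. There is a finite family of matching problems with $n=N$ on which any system whose average welfare is at least the average of $W_m-\varepsilon$ has at least $cm^2\log N$ states.*

Proof: See the Appendix.

In these problems, theory 1 raises the frequency of a rare event by a proportion of order $1/m$. The base frequency varies across problems over a logarithmic range of order $\log N$. Each unit of that range turns out to require order $m^2$ states.

### 3.3 More than two theories

A signal may be strong for one pair of theories and weak for another. For $I\subseteq\Theta$, measure its strength by $|x|_I=\max_{i,j\in I}x_{ij}$. A *ledger for $I$* follows the rules above, using $|x|_I$ to define weakness and the closing probability. It has one count, and a tally $Y_{ij}=-Y_{ji}$ of the values $x_{ij}$ for each pair in $I$.

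The system starts with a ledger for $\Theta$. When a ledger for a set of at least three theories closes, a fresh ledger opens for each subset obtained by removing one theory. All of these are kept, because the transitions cannot tell which theory has been refuted. The agent settles that at the decision date.

**Proposition 3:** *For every $k$ and $\varepsilon>0$ there is $C$ such that, for all $m$ and $N$, some $(m,N,\varepsilon)$-universal system has at most $(Cm^{k(k-1)}\log N)^{k!}$ states.*

Proof: See the Appendix.

Proposition 2 applies to every $k$: give the extra theories zero prior and the signal law of theory 2. For fixed $k$ and in the range of that proposition, the memory required is therefore $\Theta(\log m+\log\log N)$ bits.

## 4 Consequences for biased beliefs

In this section $k=2$. Call the agent *naive* if his decision rule may depend on $\pi$, $u$ and $\lambda$, but not on the signal distribution. An agent who attaches a fixed likelihood ratio to each state of mind is naive.

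Finiteness alone does not force bias. Consider three states $s_0,s_1,s_2$, starting at $s_0$. After $x>0$, jump to $s_1$ with probability $1-e^{-x}$. After $x<0$, jump to $s_2$ with probability $1-e^{x}$. Otherwise stay. Under theory 1, provided $P_1\ne P_2$, the two jump probabilities satisfy
$$\int(1-e^{-x})^+dP_1=\int(1-e^{x})^+dP_2>\int(1-e^{x})^+dP_1 .$$
The last jump determines the final state, so $\phi_1(s_1)>\phi_1(s_2)$. The case of theory 2 is symmetric. This system is unbiased, in the sense of Compte and Postlewaite, in every informative problem.

Bias is forced once the system must also learn well.

**Proposition 4:** *For every $\gamma\in(0,1/4)$ there are $c,C,N_0>0$ such that, for $N\ge N_0$:*

*(i) There are two matching problems with $n=N$ and $W_2\ge1-\gamma$ such that, for every system with at most $c\sqrt N$ states, $\phi_1$ in the first problem is within $\gamma$ of $\phi_2$ in the second.*

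*(ii) There is a finite family of matching problems with $n=N$ and $W_2\ge1-\gamma$ on which every naive agent with at most $c\sqrt N$ states earns at most $1/2+\gamma$ on average.*

*(iii) Some naive agent with at most $C\sqrt N$ states comes within $\gamma$ of Bayesian welfare in every problem with $n\le N$.*

Proof: See the Appendix.

Both problems in (i) offer rare strong evidence for theory 1 and otherwise weak evidence. Suppose the agent believes theory 1 with probability $0.9$ when it is true in the first. Then he believes it with probability at least $0.9-\gamma$ when it is false in the second. This does not assume that he ignores weak evidence.

The last result shows that the ledger needs both its randomness and its response to weak signals.

**Proposition 5:** *For every $\varepsilon\in(0,1/2)$ there are $m_0,c,C,N_0>0$ such that, for $m\ge m_0$ and $N\ge N_0$:*

*(i) Every deterministic $(m,N,\varepsilon)$-universal system has at least $cN$ states. Some deterministic system with at most $CN$ states brings a naive agent within $\varepsilon$ of Bayesian welfare whenever $n\le N$.*

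*(ii) A system that never changes state when $|x|\le C/N$ is not $(m,N,\varepsilon)$-universal, whatever its size.*

Proof: See the Appendix.

## 5 Discussion

Ignoring a weak signal can mean discarding its content or failing to notice that it occurred. Relative to tailored finite systems, the first costs almost nothing. The second can reduce the agent to little more than guessing, however many states he has.

The results also separate two sources of error in Compte and Postlewaite's account. Sharing an updating rule across problems is cheap, since the number of states grows only logarithmically with the horizon. Sharing an interpretation of the states is much more expensive. With two theories, knowledge of the single number $\omega$ at the decision date accounts for the whole difference. A related separation between a common summary and a later query appears, for worst-case data streams, in Braverman, Ostrovsky and Roytman (2014).

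As is usual in this literature, we count states and do not charge for precise perceptions or transition probabilities. The geometric decision date is used throughout the proofs.

**Extensions.**

1. For $N^{1/7}<m<\sqrt N$, our bounds in the first line of the table need not match.
2. For $k>2$ we determine the order of the number of bits, but not the order of the number of states.

## 6 Appendix

We use two elementary facts. A nonnegative supermartingale starting at $y$ ever reaches $b$ with probability at most $y/b$ (Ville's inequality). Acting optimally on a belief $\hat p$ when the posterior is $p$ costs at most $\sum_\theta|p_\theta-\hat p_\theta|$.

Feed an $M$-state system i.i.d. inputs with an arbitrary law $P$, from a given state. After input $x$ is processed, let the process end by a decision with probability $1-\lambda$, or by an interruption with probability $\lambda\rho(x)$. Here $\rho$ is any fixed function with values in $[0,1]$, and is zero unless specified. Let $\psi(P)$ be the joint law of the final state and the cause of ending.

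**Lemma 1:** *(a) If $\log(dP/dP')$ lies in an interval of length $\eta$, then $\|\psi(P)-\psi(P')\|\le M\eta$.*

*(b) Let $R_z=(e^zF+G)/(e^z+1)$ for probability laws $F$ and $G$, and let $z_j=z_0+jd$ with $d>0$. Then*
$$\sum_j\|\psi(R_{z_{j+1}})-\psi(R_{z_j})\|^2\le dM/4 .$$

Part (a) is a standard perturbation bound; compare O'Cinneide (1993).

Proof: Consider a chain with $M$ transient states, from each of which absorption is certain. By the forest formula (Freidlin and Wentzell 1984, Chapter 6, §3), it is absorbed at $o$ with probability $Q_o/\sum_{o'}Q_{o'}$. Here $Q_o$ is a sum over the acyclic graphs that have one arrow out of each transient state and lead from the initial state to $o$. Each term is the product of the $M$ corresponding transition probabilities. In our setting each such probability is the integral of a nonnegative function against $P$.

(a) There is $b>0$ with $bQ_o(P')\le Q_o(P)\le be^{M\eta}Q_o(P')$ for all $o$. Hence $\psi(P)\ge e^{-M\eta}\psi(P')$ pointwise.

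(b) The law $\psi(R_z)$ is the marginal on $o$ of a law on pairs $(o,i)$, $0\le i\le M$, proportional to $b_{oi}e^{iz}$ with $b_{oi}\ge0$. Let $\bar\imath(z)$ be the mean of $i$. The two Kullback–Leibler divergences between these laws at $z$ and $z+d$ sum to $d(\bar\imath(z+d)-\bar\imath(z))$. By Pinsker's inequality this is at least $4\|\psi(R_{z+d})-\psi(R_z)\|^2$. Summing telescopes, and $0\le\bar\imath\le M$. ∎

### Proof of Propositions 1 and 3

Fix a small $\gamma\in(0,1)$ and set
$$\delta=\gamma/m,\qquad B=1+\log(1/\gamma),\qquad K^2=32k\,e^{4B}/\gamma .$$
The record $\hat x_{ij}$ is $x_{ij}$ truncated to $[-3B,3B]$ and rounded toward zero to a multiple of $\gamma$. Set $\rho=0$ on weak signals. Lemma 3 will choose $\alpha\in(0,1/4]$, depending only on $k$ and $\gamma$.

The count takes values $((1+\alpha)^i-1)/\alpha$, of which $O(\log N)$ are within bounds. Each tally takes at most $2/h^2+1=O(m^2)$ values. There are $\sum_{j=2}^k k!/j!\le k!$ ledgers, and only one if $k=2$. This gives the stated sizes.

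To bound welfare, we run the ledgers without rule 3 and treat leaving the bounds as a failure.

Let $L_j$ be the count after $j$ weak signals, and let $\xi_j=L_j/(L_{j-1}+1)$. For a given $J$, put $\Xi_j=\xi_j\cdots\xi_J$ and $\Xi_{J+1}=1$. The increment $L_j-L_{j-1}$ has conditional mean 1 and conditional variance $\alpha L_{j-1}$. Thus
$$E\Xi_j=1,\qquad L_J=\sum_{j\le J}\Xi_j,\qquad EL_J=J,\qquad \operatorname{Var}L_J=\alpha J(J-1)/2 .$$

**Lemma 2:** *For $1\le j\le J$,*
$$E[\Xi_{j+1}^2\mid L_j]\le(1+J/L_j)^\alpha\quad\text{and}\quad E[1/L_j]\le 3/(j+2).$$
*Moreover, both $\sum_{j=1}^JE\Xi_j^2$ and $\sum_{j=2}^JE(1+J/L_{j-1})^\alpha$ are at most $(1+4\alpha)J$.*

Proof: We show by induction on $r$ that, from a count $L\ge1$, the product of the next $r$ multipliers has second moment at most $(1+r/L)^\alpha$. Let $\tilde E$ weight the next step by $\xi=L'/(L+1)$. Then $\tilde E[1/L']=1/(L+1)$ and
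$$\tilde E\xi=1+\frac{\alpha L}{(L+1)^2}\le(1+1/L)^\alpha .$$
Since $\xi$ increases in $L'$ and $(1+r/L')^\alpha$ decreases, their covariance is nonpositive. With Jensen's inequality,
$$\tilde E\big[\xi(1+r/L')^\alpha\big]\le\Big(1+\frac1L\Big)^\alpha\Big(1+\frac r{L+1}\Big)^\alpha=\Big(1+\frac{r+1}L\Big)^\alpha .$$
This is the induction step.

Next,
$$E[1/L'\mid L]=\frac1L-\frac1{L((1+\alpha)L+1)}\le\frac1L-\frac1{3L^2}.$$
So $y_j=E[1/L_j]$ satisfies $y_1=1$ and $y_{j+1}\le y_j-y_j^2/3$. Hence $1/y_{j+1}\ge1/y_j+1/3$.

For $2\le j\le J$ it follows that $E\Xi_j^2\le E(1+J/L_{j-1})^\alpha\le(4J/j)^\alpha$. Also $E\Xi_1^2\le(4J)^\alpha$, because $\xi_1=1$. Finally,
$$\sum_{j\le J}(4J/j)^\alpha\le \frac{4^\alpha J}{1-\alpha}\le(1+4\alpha)J. \qquad∎$$

For a ledger for $I$, put $\omega_{ij}=\log[P_i(\text{weak})/P_j(\text{weak})]$ and $Z_{ij}=Y_{ij}+\omega_{ij}L$. Let $\ell_{ij}$ equal $x_{ij}$ on strong signals and $\omega_{ij}$ on weak ones. Call the signals read before any closing signal *entered*, and let $\Lambda_{ij}$ be the sum of $\ell_{ij}$ over them.

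**Lemma 3:** *There is $\alpha$, depending only on $k$ and $\gamma$, with the following property. If a ledger is offered $\tau$ signals and $n\le N$, then under every theory, with probability at least $1-\gamma$, it stays within its bounds and ends with*
$$|Z_{ij}-\Lambda_{ij}|\le\frac{\gamma}{4B}(1+|\Lambda_{ij}|)\quad\text{for all }i,j\in I.\tag{1}$$

Proof: Fix a theory and a pair, and drop the subscripts $ij$. Replace $\tau$ by $\tau'$, where $\Pr(\tau'=t)=(1-\lambda')\lambda'^{\,t}$ for $t\ge0$ and $\lambda'=\max\{\lambda,1/2\}$. We have $E\tau'\le N$ and $\Pr(\tau=t)\le4\Pr(\tau'=t)$. Returning to $\tau$ therefore multiplies failure probabilities by at most 4.

*Runs.* Let $J$ be the number of entered weak signals. They split the entered strong signals into $J+1$ runs, possibly empty. Stopping and closing are memoryless, so $J$ is geometric and the runs are i.i.d. and independent of $J$. Each run contains a geometric number $\Gamma\ge0$ of i.i.d. signals. Given $J$, the count process is independent of the runs.

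Let $X_j$ be the sum of $x$ over run $j$, and write
$$\sigma=EX_j,\quad \mu=\sigma+\omega,\quad \nu=EJ+1,\quad v=E\sum_{\text{run}}|x|_I^2,\quad w=E\sum_{\text{run}}|x|_I .$$
An entered strong signal has $|x|_I^2=K^2\rho(x)$. The expected sum of $\rho$ over all signals read is the probability of closing. Hence
$$\nu v\le K^2,\qquad \nu w\le K^2/\delta.\tag{2}$$

Since $E\Gamma(\Gamma-1)=2(E\Gamma)^2$, we have $\operatorname{Var}X_j\le v+\sigma^2$. If $E\Gamma\le1$, then $\sigma^2\le v$. If $E\Gamma>1$, then $\omega^2\le\delta^2\le v$, so $\sigma^2\le2\mu^2+2v$. In both cases
$$\operatorname{Var}X_j\le3v+2\mu^2 .$$
Put $D=|E\Lambda|$. As $E\Lambda=\nu\mu-\omega$, we have $\nu|\mu|\le D+1$.

*The error.* Unwinding the transitions gives
$$Z-\Lambda=\sum_{j\le J}(\Xi_j-1)(X_j-\sigma)+\mu(L_J-J)+\mathcal R,$$
where $\mathcal R$ is the sum of the rounding errors, each multiplied by all later $\xi$'s. The three terms are orthogonal. By Lemma 2, the second moments of the first two sum to at most
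$$4\alpha\nu(3v+2\mu^2)+\alpha\mu^2\nu^2\le12\alpha K^2+9\alpha(D+1)^2 .$$

Given the entered signals and the count process, the rounding errors are martingale differences. Rounding $y+\Delta$ with $y\in h\mathbb Z$ has variance at most $h|\Delta|$. Given $J$, the strong signals thus contribute at most
$$hw\sum_{j\le J+1}E\Xi_j^2\le hw(2J+1)$$
to $E\mathcal R^2$.

Rounding preserves expected absolute value, since zero is a grid point. Given $J$ and the count process, the expected value of $|Y|$ just before the $j$th weak signal is therefore at most $w(L_{j-1}+1)$. At that signal $\Delta=Y(\xi_j-1)$. Its contribution is zero for $j=1$, and for $j\ge2$ is at most
$$hw\,E\big[|L_j-L_{j-1}-1|\,\Xi_{j+1}^2\big]\le2hw\,E(1+J/L_{j-1})^\alpha .$$
Here we used Lemma 2, $L_j\ge L_{j-1}$, and the fact that the increment has conditional mean 1. These contributions sum to at most $4hwJ$. By (2), $E\mathcal R^2\le6h\nu w\le6\alpha K^2$. Altogether,
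$$E(Z-\Lambda)^2\le36\alpha(K+D)^2.\tag{3}$$

*Replacing $D$ by $|\Lambda|$.* The total number $t$ of entered signals is geometric. Given $t$, their values $\ell$ are i.i.d., with some mean $\mu_0$, so $D=|\mu_0|Et$. The difference $\ell-\omega$ vanishes on weak signals and has absolute value at most $2|x|_I$ on strong ones. By (2),
$$E(\Lambda-\mu_0t)^2\le4K^2 .$$
For $\eta\in(0,1)$, a geometric variable satisfies $\Pr(1\le t<\eta Et)\le\eta$. So with probability at least $1-2\eta$, either $t=0$ and $Z=\Lambda=0$, or $\eta D\le|\Lambda|+2K/\sqrt\eta$. Applying Chebyshev's inequality to (3), with probability at least $1-3\eta$,
$$|Z-\Lambda|\le18K\sqrt\alpha\,\eta^{-2}(1+|\Lambda|).$$

*The bounds.* Markov's inequality gives $\Pr(L_J>N/\alpha)\le\alpha$. Given the entered signals, $|Y|$ plus the total strength of the entered strong signals still to come is a nonnegative supermartingale. Hence $\Pr(\max|Y|>1/h)\le h\nu w\le\alpha K^2$.

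Over all pairs, and under $\tau$, the failure probability is at most $4k^2(3\eta+\alpha+\alpha K^2)$. Take $\eta=\gamma/(24k^2)$ and then $\alpha$ small enough. ∎

**The decision rule.** The agent begins with the ledger for $\Theta$. At a ledger for $I$, he calls $j\in I$ *refuted* if
$$Z_{ij}+\max\{\hat x_{ij},0\}>B\quad\text{for some }i\in I,$$
taking $\hat x=0$ if the ledger is open. If it is closed, he *drops* the first refuted theory, or the first theory if none is refuted. He then passes to the ledger that it opened for the remaining set. He stops at an open ledger or a single theory.

His path divides time into at most $k$ *phases*. In a phase with a single theory, all signals count as weak. Let $U$ be the set of theories neither refuted nor dropped along the path. He fixes $i\in U$ and acts on the belief
$$\hat p_j\propto\pi_j\exp\sum_{\text{phases}}(Z_{ji}+\hat x_{ji}),\qquad j\in U .$$
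If $\pi(U)=0$, he acts arbitrarily.

We compare him with a Bayesian *observer* who sees, in each phase, the strong signals, the dates of the weak ones, and the random draws of that phase's ledger. Below, $O(\gamma)$ hides constants depending only on $k$.

**Step 1: The true theory survives.** Inequality (1) has two consequences:
$$|Z|\le B\ \Rightarrow\ |Z-\Lambda|\le\gamma;\qquad Z>b\ \Rightarrow\ \Lambda>b-1\quad(-2B\le b\le B).\tag{4}$$
Consider a nonempty phase that starts with the true theory $\theta$ in $I$. Given the past, the remaining number of signals has the law of $\tau$, so Lemma 3 applies.

If (1) holds and $\theta$ is refuted, then by (4) some partial sum of $\ell_{i\theta}$ exceeds $B-1$. The exponential of this partial sum is a martingale under $\theta$. By Ville's inequality, the event has probability at most $ke^{1-B}=k\gamma$.

Suppose instead that (1) holds and the ledger closes without refuting any theory. Then all $|Z_{ij}|\le B$ and all $|\hat x_{ij}|\le2B$. So it closed on a signal with $|x|_I\le3B$, at a date when every $\Lambda_{\theta j}\le B+1$. Because $|x|_I\le2\max_{j\in I}|x_{\theta j}|$,
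$$\rho(x)\mathbf 1\{|x|_I\le3B\}\le\frac4{K^2}\sum_{j\in I}\ell_{\theta j}^2\,\mathbf 1\{|\ell_{\theta j}|\le3B\}.$$
Let $\beta_j=E_\theta e^{-\ell_{\theta j}/2}$. Since $E_\theta e^{-\ell_{\theta j}}=1$,
$$1-\beta_j=\tfrac12E_\theta(e^{-\ell_{\theta j}/2}-1)^2\ge\tfrac18e^{-3B}E_\theta\big[\ell_{\theta j}^2;\,|\ell_{\theta j}|\le3B\big].$$
Terms with $\beta_j=1$ vanish. For the others, the expected number of dates at which the partial sum of $\ell_{\theta j}$ is at most $B+1$ is bounded by
$$\sum_{t\ge0}e^{(B+1)/2}\beta_j^t\le e^B/(1-\beta_j).$$
Summing over dates and over $j$, such a closing has probability at most $32ke^{4B}/K^2=\gamma$.

Consider the first phase in which anything fails. The bounds above show that, with probability $1-O(\gamma)$, we have $\theta\in U$, and every ledger on the path stays within its bounds and satisfies (1).

**Step 2: The agent nearly matches the observer.** For $i,j\in U$, the observer's log-likelihood ratio is the sum over phases of $\Lambda_{ij}$ and the closing value $x_{ij}$, if any. In each phase $|Z_{ij}|\le B$ and $|\hat x_{ij}|\le2B$. Hence $|\hat x_{ij}-x_{ij}|\le\gamma$, and under (1) also $|Z_{ij}-\Lambda_{ij}|\le\gamma$.

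When (1) holds along the path, $\hat p$ is therefore within $O(\gamma)$ of the observer's posterior conditioned on $U$. The observer knows $U$, so his expected posterior weight outside $U$ is $\Pr(\theta\notin U)=O(\gamma)$. The agent thus loses $O(\gamma)$ relative to the observer.

**Step 3: The observer nearly matches any tailored system.** Fix an $m$-state system and a decision rule. The observer simulates it. He passes on each strong signal, and replaces each weak one by a fresh draw from $P_i(\cdot\mid\text{weak})$, where $i=\min I$.

During a phase with $\theta\in I$, the simulated inputs are i.i.d. Their log density relative to $P_\theta$ is zero on strong signals, and is $x_{i\theta}-\omega_{i\theta}\in[-2\delta,2\delta]$ on weak ones.

Let $V_\theta(s)$ be the system's expected payoff under $\theta$ when it starts at $s$ and reads $\tau$ true signals. Value the end of a phase at the realized payoff if the decision date has arrived, and otherwise at $V_\theta$ of the current state. With true inputs, a phase starting at $s$ has expected ending value $V_\theta(s)$. By Lemma 1(a), with closing as the interruption, simulated inputs change this by at most $4m\delta=4\gamma$.

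Summing over phases, the simulation earns under $\theta$ at least the system's true payoff, less $4k\gamma+\Pr_\theta(\theta\text{ is dropped})$. The observer therefore earns at least $W_m-O(\gamma)$.

Steps 2 and 3 give $W(S,T)\ge W_m-O(\gamma)$. Take $\gamma$ small enough. For $k=2$, the rule uses the signal distribution only through $\omega$. ∎

### Proof of Proposition 2

A *ladder* has states $1,\dots,m$. Each signal calls for a step up, a step down or no move, with probabilities independent of the state. Steps beyond an end are blocked. The agent names theory 1 when $s>(m+1)/2$.

**Lemma 4:** *Suppose a step is called for with probability at least $p$ under each theory. Suppose the odds of up to down are at least $e^{d/2}$ under theory 1 and at most $e^{-d/2}$ under theory 2. Then the ladder errs with probability at most $e^{-dm/6}+m^2/(pn)$.*

Proof: The stationary probabilities form a geometric progression. Shifting the wrong states $\lfloor m/2\rfloor\ge m/3$ places toward the correct end shows that their mass is at most $e^{-dm/6}$.

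Couple the ladder to a stationary copy by using the same steps. They meet by the time the unblocked walk has moved a net distance $m-1$. For a walk with any bias, this takes at most $m^2$ steps in expectation, hence at most $m^2/p$ periods. Finally, $\Pr(\tau\le t)\le t/n$. ∎

**Lemma 5:** *Fix $\gamma\in(0,1/4)$ and $\bar M\ge m$, and put $d=6\log(2/\gamma)/m$ and $\eta=\gamma/(10\bar M)$. There are laws $F$ and $G$ with the following property. For every $z$ satisfying*
$$\frac{4m^2}{\gamma N}\le e^z\le\frac{e^{-d}\eta^2}{16},\tag{5}$$
*there is a matching problem with $n=N$ and $W_m\ge1-\gamma$ in which every system with at most $\bar M$ states has*
$$\|\phi_1-\psi(R_{z+d})\|\le\gamma/2,\qquad\|\phi_2-\psi(R_z)\|\le\gamma/2 .$$

Proof: Note that $\eta<d$. Take any $F$ supported on $[d,d+\eta]$ and any symmetric $G$ supported on $\eta/2\le|x|\le\eta$. Both may have smooth densities. Define
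$$P_2=\frac{e^zF+(1-bx)G}{e^z+1},\qquad P_1=e^xP_2,\qquad b=\frac{e^z\int(e^x-1)\,dF+\int(\cosh x-1)\,dG}{\int x\sinh x\,dG}.$$
We have $\cosh x-1\le\frac12x\sinh x$ and $\int x\sinh x\,dG\ge\eta^2/4$, so (5) gives $0<b\le1$. The choice of $b$ makes $\int(e^x-1)dP_2=0$. Thus $P_1$ and $P_2$ are probability laws with log-likelihood ratio $x$.

Up to additive constants, $\log(dP_2/dR_z)$ and $\log(dP_1/dR_{z+d})$ lie in $[-3\eta,2\eta]$. Lemma 1(a) gives the two bounds.

Let a ladder step up on signals $x\ge d$, and step down with probability $e^{z+d/2}$ on other signals. Lemma 4 applies with $p=e^z/2$, and bounds the error by $\gamma$. ∎

The upper and lower limits on $z$ in (5) differ by at least
$$\log\frac N{m^2\bar M^2}-C_\gamma,\tag{6}$$
where $C_\gamma$ depends only on $\gamma$.

Take $\gamma=(1-2\varepsilon)/4$ and $\bar M=m^2\log N$. For $N\ge m^7$ and $N$ large, (6) is at least $\frac18\log N$. Choose $J\ge(\log N)/(8d)$ admissible values $z_j$, spaced $d$ apart. Their problems form the family.

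A system with more than $\bar M$ states already satisfies the conclusion. Consider one with $M\le\bar M$ states that meets the welfare requirement. Its average value of $\|\phi_1-\phi_2\|$ is at least $1-2\gamma-2\varepsilon=2\gamma$. The average of $\|\psi(R_{z_j+d})-\psi(R_{z_j})\|$ is then at least $\gamma$. Lemma 1(b) and the Cauchy–Schwarz inequality give $J\gamma^2\le dM/4$. Hence
$$M\ge\frac{\gamma^2\log N}{2d^2}\ge cm^2\log N. \qquad∎$$

### Proof of Proposition 4

Apply Lemma 5 with $m=2$ and $\bar M=c\sqrt N$. By (6), for small $c$ and large $N$ there are $J\ge1/\gamma$ admissible values $z_j$, spaced $d$ apart.

(i) Both $\phi_1$ in problem $z_0$ and $\phi_2$ in problem $z_1$ are within $\gamma/2$ of $\psi(R_{z_1})$.

(ii) A naive agent uses the same decision rule in all these problems. Let $g(z)$ be the probability that it names theory 1 under $\psi(R_z)$. His payoff in problem $z_j$ is at most
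$$\tfrac12+\tfrac12\big(g(z_j+d)-g(z_j)\big)+\tfrac\gamma2 .$$
The average telescopes to at most $1/2+1/(2J)+\gamma/2\le1/2+\gamma$.

(iii) Put $\zeta=\gamma/3$, $B=1+\log(1/\zeta)$ and $h=\zeta^{3/2}/\sqrt N$. Start at $Y=0$ and replace $Y$ by $[Y+x]$ after every signal. Once $|Y|\ge B$, enter one of two absorbing states according to the sign. This takes $O(\sqrt N)$ states. The agent acts as if certain when absorbed, and otherwise treats $Y$ as the log-likelihood ratio.

By Kolmogorov's inequality, the accumulated rounding error ever exceeds $\zeta$ in absolute value with probability at most $Nh^2/\zeta^2=\zeta$. Outside that event, absorption on the wrong side has probability at most $e^{1-B}=\zeta$, by Ville's inequality. Absorption on the correct side costs nothing, and acting on a log-likelihood ratio accurate to $\zeta$ costs at most $\zeta$. The total loss is at most $\gamma$. ∎

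### Proof of Proposition 5

For the upper bound in (i), use the preceding construction with $\zeta=\varepsilon/3$ and $h=\zeta^2/N$, rounding to the nearest grid point. The accumulated error is at most $h\tau$, which exceeds $\zeta$ with probability at most $\zeta$.

For the lower bounds, set $\gamma=d=(1-2\varepsilon)/8$ and choose $m_0$ with $e^{-dm_0/6}\le\gamma$. Let $H$ be a large constant. There are distinct $x',x''\in[-2H/N,-H/N]$ that the system treats identically. In (i) this holds because there are finitely many maps from $S$ to $S$. In (ii) it holds once $C\ge2H$.

Let $P_2$ give the signals $d,x',x''$ probabilities proportional to $b,\,1,\,be^{d/2}$, where
$$b=\frac{1-e^{x'}}{e^d-1-e^{d/2}(1-e^{x''})}.$$
For large $N$, $b>0$ and $P_1=e^xP_2$ is a probability law. The probabilities $p_\theta$ of the signal $d$ are of order $H/N$, and $p_1=e^dp_2$.

Take the matching problem with $n=N$. The deterministic $m_0$-state ladder that steps up on $d$ and down on $x''$ satisfies Lemma 4. For $H$ large, $W_m\ge1-2\gamma$.

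Now bound the welfare of the given system. Replace $\tau$ by a geometric variable on $\{0,1,\dots\}$ with the same $\lambda$. This changes each law by at most $1/N$. The number $\Gamma$ of signals equal to $d$ then has the law
$$\Pr\nolimits_\theta(\Gamma=j)=\frac{1-\lambda}{q_\theta}\Big(\frac{\lambda p_\theta}{q_\theta}\Big)^j,\qquad q_\theta=1-\lambda+\lambda p_\theta .$$
The ratio of these probabilities under theories 1 and 2 is at least $q_2/q_1\ge e^{-d}$. The two laws of $\Gamma$ are thus within $\gamma$ of each other.

In (ii), the law of the final state given $\Gamma$ does not depend on $\theta$. Hence $W(S,T)\le1/2+\gamma$ for large $N$.

In (i), let the system have $M$ states. Given $\Gamma$, the remaining signals form $\Gamma+1$ independent runs of geometric length, with ending probability $q_\theta$. Each run iterates one map of $S$, whose orbit enters a cycle of length at most $M$ within $M$ steps. A run lasts at least $M$ steps with probability at least $1-Mq_\theta$. Given this, its length modulo the cycle length is within $Mq_\theta$ of uniform.

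Replace each run by a uniform draw from the cycle reached from its starting state. This changes the final law by at most $2Mq_\theta E_\theta(\Gamma+1)=O(M/N)$. After the replacement, the law of the final state given $\Gamma$ does not depend on $\theta$. So $W(S,T)\le1/2+\gamma$ whenever $M\le cN$, for small $c$ and large $N$.

In both cases the shortfall is at least $1/2-3\gamma>\varepsilon$. ∎

## 7 Bibliography

Braverman, V., R. Ostrovsky and A. Roytman (2014), "Universal Streaming," arXiv:1408.2604.

Compte, O. (2023), "Belief Formation and the Persistence of Biased Beliefs," arXiv:2310.08466.

Compte, O. and A. Postlewaite (2012), "Belief Formation, Second Version," PIER Working Paper 12-027.

Freidlin, M. I. and A. D. Wentzell (1984), *Random Perturbations of Dynamical Systems*. New York: Springer.

Hellman, M. E. and T. M. Cover (1970), "Learning with Finite Memory," *Annals of Mathematical Statistics* 41, 765–782.

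Leighton, F. T. and R. L. Rivest (1986), "Estimating a Probability Using Finite Memory," *IEEE Transactions on Information Theory* 32, 733–742.

Leung, B. T. K. (2026), "Learning in a Small/Big World," arXiv:2009.11917.

Managoli, M. A. and V. M. Prabhakaran (2026), "Memory Constrained Adversarial Hypothesis Testing," arXiv:2605.12063.

Morris, R. (1978), "Counting Large Numbers of Events in Small Registers," *Communications of the ACM* 21, 840–842.

O'Cinneide, C. A. (1993), "Entrywise Perturbation Theory and Error Analysis for Markov Chains," *Numerische Mathematik* 65, 109–120.

Wilson, A. (2014), "Bounded Memory and Biases in Information Processing," *Econometrica* 82, 2257–2294.
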